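# Long d-odd cycles and the integrality gap of a two level facility location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the natural relaxation of a two level facility location model is integral when no cycle has an odd number of sources. We determine how far this can be improved by excluding only those cycles whose number of sources is odd and less than $g$, for an odd $g\ge3$. With $m$ customers and arbitrary nonnegative costs, the worst integrality gap is $\Theta(1+(\ln m)/g)$. For $g=5$ it is $(\frac12+o(1))\ln m$. The lower bounds persist when the d-odd cycle, cut and matching inequalities are added. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $\frac12\ln m$ is also the approximation threshold for $g=5$, and for every fixed $g$ the factor $(\ln m)/(g-2)$ cannot be improved asymptotically.

**Keywords.** Two level facility location, integrality gap, odd cycles, hardness of approximation.

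**Mathematics Subject Classification.** 05C65, 68Q17, 90C27.

## 1. Introduction

In the model of Baïou and Barahona [1], customers are assigned to open facilities of level one, and these are assigned in turn to open facilities of level two. An instance is a directed graph $G$ with customers $V_0$, facilities $V_1$ and $V_2$, and arc sets $A_1\subseteq V_0\times V_1$ and $A_2\subseteq V_1\times V_2$. Using an arc $a$ costs $c(a)$, and opening a facility $v$ costs $f(v)$. Throughout, costs are nonnegative and need not be metric.

Let $P(G)$ be the set of vectors $(x,y)$ with entries in $[0,1]$ such that

$$x(\delta^+(u))=1\qquad \forall u\in V_0,\tag{1.1}$$

$$x(\delta^+(v))=y(v)\qquad \forall v\in V_1,\tag{1.2}$$

$$x(u,v)\le y(v)\qquad \forall (u,v)\in A_1\cup A_2.\tag{1.3}$$

The *solutions* are the integral points of $P(G)$. We write OPT and LP for the minimum of $cx+fy$ over the solutions and over $P(G)$, respectively.

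Cycles need not be directed. A *source* of a cycle is a node that is the tail of both its arcs in the cycle, and a cycle is *d-odd* if it has an odd number of sources. By Theorems 4.1 and 4.3 of [1], if $G$ has no d-odd cycle then $P(G)$ is integral and the problem is polynomially solvable. Here we ask what remains of these results when d-odd cycles are allowed but must be long.

Call the least number of sources of a d-odd cycle the *odd girth* of $G$; it is $\infty$ if there is no such cycle. Let $\rho(m,g)$ be the supremum of OPT/LP over the instances with at most $m$ customers and odd girth at least $g$.

For $g=1$ this is infinite. Indeed, take one customer, $n$ facilities of level one and one facility of level two, with all arcs present. If the last facility costs 1 and everything else is free, then $\mathrm{OPT}=1$ and $\mathrm{LP}=1/n$.

From now on $g\ge3$ is odd, $m\ge2$, and $\lambda=(\ln m)/(g-2)$. We prove, with absolute implied constants, that

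$$\lambda-O(\ln(2+\lambda))\ \le\ \rho(m,g)\ \le\ \frac{4\ln m}{g-1}+O(1+\sqrt\lambda).\tag{1.4}$$

Thus the worst gap is bounded exactly when $g=\Omega(\ln m)$. For $g=3$ the problem contains set cover, and $\rho(m,3)=(1+o(1))\ln m$. For the first case that does not contain all of set cover, we obtain the exact constant:

$$\rho(m,5)=\left(\tfrac12+o(1)\right)\ln m.\tag{1.5}$$

The lower bounds hold even if all three families of valid inequalities in [1, Sect. 3] are added. For fixed $g$, their leading terms also bound the ratio of every polynomial algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our examples are set cover instances with a trivial second level. The upper bounds, which come from a randomized polynomial algorithm, show that a nontrivial second level cannot make them worse by more than a constant factor, and for $g=5$ not even in the leading constant.

For $g\ge7$ we determine the leading constant only within a factor less than 4. We do not determine the order of $\rho(m,g)-1$ when $g$ is much larger than $\ln m$.

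A logarithmic approximation for a non-metric two level problem was given by Zhang [17]. The threshold $\ln m$ for set cover is due to Feige [7], and its NP-hardness to Moshkovitz [13] and Dinur and Steurer [4]. Odd girth was used to approximate vertex cover in [12].

The closest earlier work concerns set cover in which two sets share at most one element. Kumar, Arya and Ramesh [10] excluded a ratio $o(\ln m)$ for it, unless NP has randomized quasi-polynomial algorithms. Guruswami and Sandeep [8] showed that with unit costs the greedy algorithm achieves about $\frac12\ln m$. Our instances for $g=5$ are of this kind, so that constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To our knowledge this was not known.

Section 2 fixes notation. The examples are built in Section 3 and turned into a hardness result in Section 4. Section 5 contains the rounding algorithm.

## 2. Preliminaries

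For a node set $S$, the arcs leaving $S$ form the set $\delta^+(S)$. For a cycle $C$, let $\dot C$ be its set of sources, $\hat C$ the set of nodes that are the head of both their arcs in $C$, and $\tilde C$ the set of its remaining nodes. The *d-odd cycle*, *cut* and *matching* inequalities of [1] are

$$\sum_{u\in\dot C,\,(u,v)\in A(C)}x(u,v)-y(\hat C)-\sum_{v\in\tilde C}x(\delta^+(v)\setminus A(C))\le\frac{|\dot C|-1}{2},\tag{2.1}$$

$$x(\delta^+(S))+y(S\cap V_2)\ge1,\tag{2.2}$$

$$x(M)+y(V_1)\ge2.\tag{2.3}$$

Here $C$ is a d-odd cycle with arc set $A(C)$, the set $S$ contains a customer, and $M\subseteq A_1$ is a matching that covers $V_1$.

Hypergraphs may have repeated edges. A *cycle of length $\ell\ge2$* in a hypergraph consists of distinct vertices $w_1,\dots,w_\ell$ and distinct edges $e_1,\dots,e_\ell$ with $w_i,w_{i+1}\in e_i$, indices taken modulo $\ell$.

A *host with $N$ colors* is a hypergraph whose vertices are colored by $1,\dots,N$ so that each edge has exactly one vertex of each color. Its *density* is its number of edges divided by its number of vertices.

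## 3. Graphs with a large integrality gap

The goal of this section is the following.

**Theorem 3.1.** *We have $\rho(m,g)\ge\lambda-O(\ln(2+\lambda))$ and $\rho(m,5)\ge(\frac12-o(1))\ln m$. Both bounds hold also for the relaxation strengthened by (2.1)–(2.3).*

The proof starts from a dense host without short odd cycles and shrinks each of its edges at random.

### 3.1. Dense hosts

The first host is obtained greedily, in the manner of Erdős and Sachs [6].

**Lemma 3.2.** *Let $N\ge2$ and $m^{1/(g-2)}\ge8N^2$. In time polynomial in $m$ one can build a host with $N$ colors, at most $m$ edges, density at least $m^{1/(g-2)}/(8N^2)$, and no cycle of length at most $g-2$.*

*Proof.* Put $\Delta=\lfloor(m/2)^{1/(g-2)}/N\rfloor$, and take $n=4N(\Delta N)^{g-3}$ vertices of each color. We add edges one at a time, keeping all degrees at most $\Delta$.

While there are fewer than $n\Delta/2$ edges, each color has more than $n/2$ vertices of degree less than $\Delta$. At most $2(\Delta N)^{g-3}=n/(2N)$ vertices lie within distance $g-3$ of a given vertex. So we can choose successively one vertex of each color, of degree less than $\Delta$, with all pairwise distances greater than $g-3$. These form a new edge that lies on no cycle of length at most $g-2$.

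We stop at $n\Delta/2=2(\Delta N)^{g-2}\le m$ edges. The density is then $\Delta/(2N)\ge m^{1/(g-2)}/(8N^2)$. □

The second host is the construction of Ruzsa and Szemerédi [14], based on Behrend's spheres [2]; see also [5]. We check it because we need polynomially many colors.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For large $m$ and $3\le N\le m^\eta$, one can build in time polynomial in $m$ a host with $N$ colors, at most $m$ edges, density at least $m^{1/2-\varepsilon}$, all degrees equal, and no cycle of length 2 or 3.*

*Proof.* Let $h=\max\{3,\lceil2/\varepsilon\rceil\}$, $\eta=1/h^2$ and $q=\lfloor(m^{1/h}/N)^{1/2}\rfloor$. The squared norm takes at most $hq^2$ values on $\{1,\dots,q\}^h$. Hence some sphere contains a set $Q$ of at least $q^{h-2}/h$ of these vectors.

Let $\Gamma=(\mathbb Z/Nq\mathbb Z)^h$. The vertices of color $i$ are the pairs $(i,p)$ with $p\in\Gamma$. For each $p\in\Gamma$ and each *direction* $d\in Q$, take the edge $\{(i,p+id):1\le i\le N\}$. There are at most $(Nq^2)^h\le m$ edges, and every degree is $|Q|$. For large $m$ the density is

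$$\frac{|Q|}{N}\ \ge\ \frac{m^{1/2-3/(2h)}}{h2^h}\ \ge\ m^{1/2-\varepsilon}.$$

Two edges with the same direction and a common vertex coincide. A cycle of length 2 through colors $i<j$ gives $(j-i)d=(j-i)d'$ in $\Gamma$. A cycle of length 3 passes through three different colors $i<j<k$, and gives

$$(j-i)d+(k-j)d'=(k-i)d''\quad\text{in }\Gamma.$$

In both equations all coordinates lie between 1 and $(N-1)q$, so the equations hold over the integers. The first gives $d=d'$. The second gives $d=d'=d''$, by strict convexity of the ball. Either way the edges of the cycle are not distinct. □

### 3.2. From hosts to graphs

Let $H$ be a host with $m'$ edges, and let $\mathcal D$ be a distribution on sets of colors. Define a random instance $G(H,\mathcal D)$ as follows.

- Each vertex $v$ of $H$ is a facility of level one, with $f(v)=\deg(v)/m'$. It has a single outgoing arc, to a private facility of level two.
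- Each edge $e$ of $H$ is a customer. It independently draws a set $I_e$ from $\mathcal D$, and has arcs to the vertices of $e$ whose colors lie in $I_e$.
- All other costs are zero.

The vertices of any one color have total cost 1. A cycle of this graph with $\ell$ sources is a cycle of length $\ell$ in $H$. So the hosts of Lemmas 3.2 and 3.3 give odd girth at least $g$ and at least 5, respectively.

The next lemma is a sampling argument, like the one used for bounded degree instances in [16].

**Lemma 3.4.** *Let $H$ have density at least $\theta$, and let $0<\varepsilon\le1$ and $s>0$. Suppose that every set of at most $s$ colors is disjoint from a sample of $\mathcal D$ with probability at least $4/(\varepsilon\theta)$. Then, with probability at least $2/3$, the instance $G(H,\mathcal D)$ has no solution of cost at most $s/(1+\varepsilon)$.*

*Proof.* Let $\nu$ be the number of vertices of $H$, and fix a vertex set $S$ with $f(S)\le s/(1+\varepsilon)$. The average of $|S\cap e|$ over the edges $e$ equals $f(S)$. By Markov's inequality, at least $\varepsilon m'/2$ edges satisfy $|S\cap e|\le s$.

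Each of these customers, independently, has no neighbor in $S$ with probability at least $4/(\varepsilon\theta)$. So $S$ serves all customers with probability at most $e^{-2m'/\theta}\le e^{-2\nu}$. There are at most $2^\nu$ sets $S$, and $2^\nu e^{-2\nu}<1/3$. □

### 3.3. Proof of Theorem 3.1

We may assume that $\lambda$ exceeds a large absolute constant. Put

$$\varepsilon=1/\lambda,\qquad r=\lceil2\lambda^2\rceil,\qquad N=\lceil2\lambda r\rceil,\qquad \Lambda=\lambda-\ln(32\lambda N^2).$$

Lemma 3.2 gives a host $H$ with $N$ colors and density at least $\theta=e^\lambda/(8N^2)$. Note that $4/(\varepsilon\theta)=e^{-\Lambda}$.

Let $\mathcal D$ be uniform on the sets of $r$ colors, and let $s=(1-\varepsilon)\Lambda N/r$. Both $s$ and $r$ are at most $\varepsilon N/2$. A set of $j\le s$ colors is therefore missed with probability

$$\prod_{i=0}^{j-1}\Big(1-\frac r{N-i}\Big)\ \ge\ \exp\Big(-\frac{jr}{N-j-r}\Big)\ \ge\ e^{-\Lambda}.$$

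By Lemma 3.4, some outcome $G$ has $\mathrm{OPT}>s/(1+\varepsilon)$.

Give every variable the value $1/r$. This is a point of $P(G)$ of cost $N/r$, and it satisfies the three families of inequalities:

- In (2.1) we have $\tilde C=\emptyset$ and $|\dot C|\ge3$. The left side is $|\dot C|/r$, and $r\ge3$.
- In (2.2), a customer in $S$ has $r$ paths to $V_2$ that are disjoint apart from that customer. Each path leaves $S$ or ends in $S$, so it contributes at least $1/r$.
- In (2.3) we have $y(V_1)\ge N/r\ge2$.

The gap is thus at least

$$\frac{1-\varepsilon}{1+\varepsilon}\,\Lambda\ \ge\ \Lambda-2\ =\ \lambda-O(\ln\lambda).$$

For $g=5$, fix a small $\varepsilon'>0$ and repeat the argument with $(\frac12-\varepsilon')\ln m$ in place of $\lambda$. Since $N=O(\ln^3m)$, Lemma 3.3 supplies a host of the required density when $m$ is large. □

## 4. On the hardness of approximation

Put $\kappa_5=1/2$, and $\kappa_g=1/(g-2)$ for $g\ne5$.

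**Theorem 4.1.** *Fix $g$ and $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm finds, with probability $2/3$, a solution of cost at most $(\kappa_g-\gamma)\ln m\cdot\mathrm{OPT}$ for all instances with odd girth at least $g$ and a sufficiently large number $m$ of customers.*

A *projection game* is a list of triples $(a,b,\pi)$. Here $a\in X$, $b\in Y$, and $\pi$ is a partial map from an alphabet $\Sigma$ to itself. A labeling $\sigma:X\cup Y\to\Sigma$ satisfies the triple if $\pi(\sigma(a))=\sigma(b)$. The *value* of the game is the largest probability with which a labeling satisfies a random triple.

**Theorem 4.2** ([4, Cor. 1.4]). *For projection games of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-3}$.*

We may assume that the node $a$ of a random triple is uniform on $X$, with $|X|\le n$. To arrange this, replace each $a$ by as many copies as there are triples containing it, and let a random triple use a random copy. The value is unchanged.

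Fix a small $\varepsilon>0$ and let $d=\lceil1+1/\varepsilon\rceil$. Take $X\times\Sigma$ as the set of colors, and define $\mathcal D$ as follows. Draw $b$ as in a random triple. Conditioned on $b$, draw $d$ independent triples $(a_i,b,\pi_i)$. Draw also a uniform map $\varphi:\Sigma\to\{1,\dots,d\}$, and output

$$I=\{(a_i,\sigma):1\le i\le d,\ \varphi(\pi_i(\sigma))=i\}.$$

This is the partition gadget of Feige [7], and its analysis follows Moshkovitz [13].

**Lemma 4.3.** *If the value is 1, then some set of $|X|$ colors meets every sample of $\mathcal D$. If the value is at most $(\log n)^{-3}$, if $1\le L=O(\log n)$, and if $n$ is large, then every set of at most $L|X|$ colors is missed with probability at least $\frac\varepsilon4\exp(-(1+\varepsilon)^2L)$.*

*Proof.* If a labeling $\sigma$ satisfies all triples, take the colors $(a,\sigma(a))$ for $a\in X$. Every sample contains $(a_i,\sigma(a_i))$ for $i=\varphi(\sigma(b))$.

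For the second part, let $J$ be the set of colors, and let $J_a=\{\sigma:(a,\sigma)\in J\}$. The sum $T=\sum_i|J_{a_i}|$ has expectation at most $dL$. Hence $T\le(1+\varepsilon)dL$ with probability at least $\varepsilon/2$.

Put $\ell=2dL$. Say that indices $i\ne i'$ *conflict* if $J_{a_i}$ and $J_{a_{i'}}$ both have size at most $\ell$, and $\pi_i(J_{a_i})$ meets $\pi_{i'}(J_{a_{i'}})$. Let $p$ be the probability that a given pair conflicts.

Label each $a$ with a random member of $J_a$, or arbitrarily if $J_a$ is empty. For each $b$, draw a triple $(a',b,\pi')$ conditioned on $b$, and label $b$ with the image under $\pi'$ of the label of $a'$, or arbitrarily if this is undefined. The resulting labeling satisfies a random triple with probability at least $p/\ell^2$. So $p\le\ell^2(\log n)^{-3}=o(1)$.

Consequently, with probability at least $\varepsilon/4$, we have $T\le(1+\varepsilon)dL$ and no pair conflicts. In that event the sets $\pi_i(J_{a_i})$ are pairwise disjoint and have at most $T$ elements in total. The sample misses $J$ if, for each $i$, the map $\varphi$ avoids the value $i$ on $\pi_i(J_{a_i})$. This has probability at least

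$$(1-1/d)^T\ \ge\ e^{-T/(d-1)}\ \ge\ \exp(-(1+\varepsilon)^2L).\qquad□$$

*Proof of Theorem 4.1.* There are $N\le n^2$ colors. Let $\bar m=n^K$, where $K$ is a large constant depending on $g$ and $\varepsilon$. Lemma 3.2, or Lemma 3.3 if $g=5$, gives in polynomial time a host $H$ with at most $\bar m$ edges and density at least $\theta=\bar m^{\kappa_g-\varepsilon}$. Sample $G(H,\mathcal D)$. Its odd girth is at least $g$, and it has between $\theta$ and $\bar m$ customers.

If the game has value 1, open all facilities of the $|X|$ colors given by Lemma 4.3, together with their private facilities. This shows that $\mathrm{OPT}\le|X|$.

Otherwise put $L=(\kappa_g-2\varepsilon)(1+\varepsilon)^{-2}\ln\bar m$. Every set of at most $L|X|$ colors is missed with probability at least $\frac\varepsilon4\bar m^{2\varepsilon-\kappa_g}$. This exceeds $4/(\varepsilon\theta)$ for large $n$. By Lemma 3.4, with probability at least $2/3$ there is no solution of cost at most $L|X|/(1+\varepsilon)$.

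Choose $\varepsilon$ so small that $L/(1+\varepsilon)\ge(\kappa_g-\gamma)\ln\bar m$. Run the supposed algorithm, and accept if it returns a solution of cost at most $L|X|/(1+\varepsilon)$. This decides the problem of Theorem 4.2 with error at most $1/3$. □

**Corollary 4.4.** *Let $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, set cover with $m$ elements and unit costs cannot be approximated within $(\frac12-\gamma)\ln m$ in polynomial time, even if two sets share at most one element.*

*Proof.* The host of Lemma 3.3 has equal degrees, so all facilities of level one have the same cost. It has no cycle of length 2, so two facilities share at most one customer. □

## 5. On the rounding of $P(G)$

Together with Theorem 3.1, the following gives (1.4) and (1.5).

**Theorem 5.1.** *Consider feasible instances with at most $m$ customers and odd girth at least $g$. A randomized polynomial algorithm finds a solution of expected cost at most*

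$$\Big(\frac{4\ln m}{g-1}+O(1+\sqrt\lambda)\Big)\,\mathrm{LP}.$$

*For $g=3$ and $g=5$, the numerator $4\ln m$ can be replaced by $2\ln m$.*

The algorithm rounds at random and then repairs the failures along cheapest paths. We bound the repair cost by repeatedly removing a facility of small degree, a device also used in quasi-uniform sampling [3].

### 5.1. A bound on the minimum degree

Győri and Lemons [9] bounded the size of 3-uniform hypergraphs with no odd cycle of a given length. Excluding all short odd cycles allows a brief proof with an absolute constant.

**Lemma 5.2.** *Let a 3-uniform hypergraph have $M\ge1$ edges and no odd cycle of length less than $g$. Then some vertex has degree between 1 and $3M^{2/(g-1)}$.*

*Proof.* Write $g=2t+3$. Delete the isolated vertices, and let $\delta$ be the minimum degree. We grow a tree with layers $T_0,\dots,T_t$, starting from a single vertex.

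At stage $i<t$, examine one by one the unused edges that meet $T_i$. If such an edge $e$ has a vertex outside the current tree, put one such vertex in $T_{i+1}$. Make it the child of a vertex of $e\cap T_i$, and declare $e$ used.

We claim that every examined edge becomes used. Let $e$ be the first exception, at stage $i$. All edges that meet earlier layers are used, so the three vertices of $e$ lie in $T_i\cup T_{i+1}$. Two of them lie in the same layer. The tree path between these two has even length, between 2 and $2t$, and its links come from distinct used edges. Together with $e$ it forms an odd cycle of length at most $g-2$, a contradiction.

Let $n_i=|T_0\cup\dots\cup T_i|$. At least $\delta n_i/3$ edges meet $T_0\cup\dots\cup T_i$. For $i<t$, each of them contributes its own vertex to the layers up to $T_{i+1}$, so $n_{i+1}\ge\delta n_i/3$. Hence $M\ge\delta n_t/3\ge(\delta/3)^{t+1}$. □

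### 5.2. Sampling and requests

Let $(x,y)$ be an optimal point of $P(G)$, and put $\varepsilon=1/(10+\lceil\sqrt\lambda\,\rceil)$.

We first filter the arcs of $A_1$, as in [11]. For a customer $u$ let $C_u=\sum_vc(u,v)x(u,v)$, and let $N(u)$ be the set of its neighbors $v$ with $c(u,v)\le C_u/\varepsilon$. Markov's inequality and (1.3) give $y(N(u))\ge1-\varepsilon$. Assigning every customer $u$ to any member of $N(u)$ costs at most $\mathrm{LP}/\varepsilon$ in total.

For $(v,w)\in A_2$ put $c'(v,w)=f(v)+c(v,w)$. For $B\subseteq A_2$, let $\operatorname{cost}(B)$ be $c'(B)$ plus the opening costs of the distinct heads of $B$. If $B$ meets $\delta^+(N(u))$ for every customer $u$, it yields a solution of cost at most $\operatorname{cost}(B)+\mathrm{LP}/\varepsilon$. By (1.2),

$$Z:=\sum_{a\in A_2}c'(a)x(a)+\sum_{w\in V_2}f(w)y(w)\ \le\ \mathrm{LP}.$$

Draw independent uniform numbers $U_w\in[0,1)$ for $w\in V_2$. For $R>0$ let

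$$B_R=\{(v,w)\in A_2:\ U_w<R\,x(v,w)\}.$$

By (1.3), the expected cost of $B_R$ is at most $RZ$. If the arcs of $F\subseteq A_2$ have distinct heads, then

$$\Pr[B_R\cap F=\emptyset]\le e^{-Rx(F)}.\tag{5.1}$$

This applies to $F=\delta^+(S)$ for every $S\subseteq N(u)$, since two such arcs with a common head would close a cycle with one source. Here $x(F)=y(S)$.

Each customer $u$ will name one *request* $S_u\subseteq N(u)$. Equal sets count as a single request, so there are at most $m$ requests, and distinct requests can be represented by distinct customers. The cost of repairing a request $S$ is

$$\mu(S)=\min\{c'(v,w)+f(w):(v,w)\in\delta^+(S)\}.$$

Call a list of nonnegative numbers *spread* if its sum is at least $\varepsilon$ after its two largest entries are deleted. A spread list splits into three groups, each of sum at least $\varepsilon/3$: sort it in decreasing order and group the entries by position modulo 3. A node $v\in V_1$ is *spread* if the values of $x$ on $\delta^+(v)$ form a spread list.

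We consider three types of requests:

- **I.** A set $N(u)$ on which the values of $y$ form a spread list.
- **II.** A single spread node.
- **III.** A pair of spread nodes.

**Lemma 5.3.** *Let $\mathcal R$ be a family of requests of one type. Then $\sum_{S\in\mathcal R}\mu(S)\le18DZ/\varepsilon$. Here $D=3m^{2/(g-1)}$ for types I and II, and $D=38\sqrt m$ for type III provided that $g\ge5$.*

*Proof.* Sample $B=B_R$ with $R=9/\varepsilon$. For a request $S$ of type I, split the nodes of $S$ into three groups as above, and group the arcs of $\delta^+(S)$ accordingly. For types II and III, split the arcs leaving each node of $S$ into three groups.

Call $S$ *good* if $B$ meets each of its groups. There are at most six groups, so by (5.1) a request is good with probability at least $1-6e^{-3}>1/2$.

We associate an edge on the vertex set $V_2$ with each good request. We then show that every nonempty family of these edges has a vertex of degree between 1 and $D$.

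*Type I.* Each node of $V_1$ that has an arc in $B$ retains one such arc. A good request selects three of its nodes that retain an arc, and its edge consists of the three heads.

Consider a cycle of length $\ell$ in this hypergraph. Join the customer representing each of its edges to the two corresponding vertices, using the retained arcs. Paths to different vertices use different nodes of $V_1$. If the two paths to a vertex $w$ use the same node of $V_1$, omit $w$ and join them at that node. This gives a cycle of $G$ with exactly $\ell$ sources. So Lemma 5.2 applies to every nonempty family of edges.

*Type II.* Each node with at least three arcs in $B$ retains three of them. The edge of a good request is the triple of their heads. A cycle of length $\ell$ is directly a cycle of $G$ with $\ell$ sources, and Lemma 5.2 applies again.

*Type III.* Retain triples as for type II. The edge of a good pair is the union of its two triples, which are disjoint. No three nodes retain the same triple, since they would lie on a cycle with three sources. A set of six vertices splits into two triples in ten ways, so it is the edge of at most 40 pairs.

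We claim that there are no good requests $S_1,S_2,S_3$ and vertices $w_1,w_2,w_3$ such that the edge of $S_i$ contains $w_j$ exactly when $j\ne i$. Otherwise let $u_i$ represent $S_i$, and for $j\ne i$ let $v_{ij}\in S_i$ retain an arc to $w_j$. Consider the closed walk

$$u_1,\ v_{12},\ w_2,\ v_{32},\ u_3,\ v_{31},\ w_1,\ v_{21},\ u_2,\ v_{23},\ w_3,\ v_{13},\ u_1.$$

If $v_{ij}=v_{i'j'}$ with $i\ne i'$, this node retains no arc to $w_i$ or $w_{i'}$, so $j=j'$. Thus a node of $V_1$ occurs at most twice in the walk, and a repetition can only surround some $u_i$ or some $w_j$. In each such case, delete the surrounded node and merge the two occurrences. When $u_i$ is deleted, the merged node replaces it as a source. The result is a cycle with three sources, contradicting $g\ge5$.

In particular, the edges shatter no set of three vertices. By Sauer's lemma [15], a family of subsets of an $n$-set with this property has at most $1+n+\binom n2$ distinct members. So $M$ of our edges, covering $n$ vertices, satisfy $M\le40n^2$. Some covered vertex then has degree at most $6M/n\le38\sqrt M\le D$.

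We can now finish for all three types. Repeatedly choose a vertex $w$ of degree between 1 and $D$, assign to it the remaining edges that contain it, and delete these edges. Every good request $S$ receives in this way an arc of $B\cap\delta^+(S)$. Each head, and hence each arc, is used at most $D$ times. Therefore

$$\sum_{S\text{ good}}\mu(S)\le D\operatorname{cost}(B).$$

Taking expectations gives $\frac12\sum_{S\in\mathcal R}\mu(S)\le DRZ$. □

### 5.3. Proof of Theorem 5.1

The algorithm samples $B_L$, for an integer $L\ge2/\varepsilon$ fixed below. For every request $S$ with $B_L\cap\delta^+(S)=\emptyset$, it adds an arc attaining $\mu(S)$.

Call a request *safe* if some arc leaving it has $x$-value at least $\varepsilon/2$. Such an arc always belongs to $B_L$, so a safe request needs no repair. A node $v$ with $y(v)\ge2\varepsilon$ that is not spread has such an arc, by (1.2).

Suppose that every request has $y(S)\ge\beta$, and that the values $\mu(S)$ of the unsafe requests sum to at most $KZ$. Take $L=\lceil(\ln K)/\beta+2/\varepsilon\rceil$. By (5.1), the expected repair cost is at most $e^{-L\beta}KZ\le Z$. The expected total cost is then at most

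$$(L+1+1/\varepsilon)\,\mathrm{LP}.\tag{5.2}$$

It remains to choose the requests.

*Arbitrary $g$.* If the values of $y$ on $N(u)$ are spread, let $S_u=N(u)$. Otherwise the two largest of these values (or the only one) sum to more than $1-2\varepsilon$. In that case let $S_u$ consist of a node with the largest value, which exceeds $\frac12-\varepsilon\ge2\varepsilon$. Every unsafe request has type I or II. By Lemma 5.3 we may take

$$\beta=\tfrac12-\varepsilon,\qquad K=108\,m^{2/(g-1)}/\varepsilon.$$

*The case $g=5$.* In the spread case keep $S_u=N(u)$. Otherwise take the two nodes with the largest values, and omit the second if it does not exist or its value is less than $2\varepsilon$. Every unsafe request has type I, II or III. By Lemma 5.3 we may take

$$\beta=1-4\varepsilon,\qquad K=792\sqrt m/\varepsilon.$$

*The case $g=3$.* Let $S_u=N(u)$ for every customer. The arcs of $\delta^+(S_u)$ have distinct heads, so (1.3) gives $\mu(S_u)\,y(S_u)\le Z$. We may take $\beta=1-\varepsilon$ and $K=2m$.

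Substituting these values in (5.2), with $\varepsilon=1/(10+\lceil\sqrt\lambda\,\rceil)$, gives the three bounds. □
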